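# Computing Blackwell and Average Optimality Thresholds: A Complexity Transition at the Square Root of the Worst-Case Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grand-Clément and Petrik showed that a Markov Decision Process (MDP) has a *Blackwell discount factor* $\gamma_{\sf bw}$, above which every discounted optimal policy is Blackwell- and average-optimal, and they bounded it in the worst case. We ask whether such thresholds can be computed for a given instance. Let $H$ be the worst-case bound on the horizon $1/(1-\gamma_{\sf bw})$. While $\gamma_{\sf bw}$ is computable in polynomial time, the threshold for average optimality has a complexity transition at horizon $\sqrt H$. Beyond $\sqrt H$, the average reward of discounted optimal policies is monotone in the discount factor, and one can decide in polynomial time whether the threshold has been passed. At horizon $H^c$, for any $c<1/2$, this question is NP-complete, and for deterministic MDPs it takes time $n^{\Theta(\log n)}$ under the Exponential Time Hypothesis. The same holds for Blackwell optimality from a given initial state. Robust MDPs have no such transition: the question is NP-complete for every $c<1$, even with two policies and an arbitrarily small uncertainty radius.

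## 1 Introduction

Markov Decision Processes are usually solved with a discount factor $\gamma<1$, even when the objective is long-run performance. This is justified once $\gamma$ is large enough. Grand-Clément and Petrik (2023) define the Blackwell discount factor $\gamma_{\sf bw}$ as the point after which all discounted optimal policies are Blackwell-optimal. They use an upper bound on it to reduce three criteria to discounted optimality: Blackwell, average, and robust Blackwell optimality.

This bound and its later refinements depend only on the size of the data. For $n$ states, integer rewards bounded by $W$, and transition probabilities with denominator $m$, the horizon
$$H=(n+1)\,W\,(2m+1)^{n+2} \tag{1}$$
always suffices, and horizons of order $m^{n-O(1)}$ are sometimes needed. A particular instance may need far less. Each of the three criteria has its own exact threshold, and we ask how hard these thresholds are to compute.

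One obstacle is that optimality is not monotone in $\gamma$. Grand-Clément and Petrik give examples where a policy is optimal, stops being optimal, and becomes optimal again. A discount factor that yields an average-optimal policy therefore need not certify the larger ones. We determine how close to $1$ this obstacle persists, and what it costs computationally.

For $c\ge0$, let $\mathrm{Threshold}(c)$ be the following problem: *given an instance and a rational $q\in(0,1)$ with $1/(1-q)\ge H^c$, is the threshold at least $q$?* The case $c=0$ is unrestricted, and for $c\ge1$ the answer is always no. Our **main results** classify the remaining cases.

| Criterion | $0\le c<1/2$ | $1/2\le c<1$ |
|---|---|---|
| Blackwell | P | P |
| Average, or Blackwell from one state | NP-complete | P |
| The same, deterministic MDPs | $n^{\Theta(\log n)}$ under ETH | P |
| Robust Blackwell | NP-complete | NP-complete |

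*Monotonicity beyond the square root.* When $1/(1-\gamma)\ge\sqrt H$, increasing $\gamma$ can only improve the long-run performance of discounted optimal policies, and a policy that stops being optimal never returns. This holds without any assumption on the chain structure.

*Hardness before the square root.* For every $c<1/2$, it is NP-hard to distinguish MDPs where every discount factor yields average-optimal policies from MDPs where some horizon beyond $H^c$ fails to do so.

*No transition for robust MDPs.* With $\ell_1$ uncertainty of any fixed radius in $(0,1)$, the same gap problem for the robust Blackwell discount factor is NP-hard for every $c<1$.

We end this section with **related work**. Worst-case bounds on the thresholds are given by Zwick and Paterson (1996), Grand-Clément and Petrik (2023), Gaubert et al. (2025), and Allamigeon et al. (2026). The last paper obtains the strongest bounds by comparing policies that differ in one state. We use the same comparison functions, but study their *second* zero away from $1$. Boone (2023) introduces the average optimality threshold for MDPs and, to address the difficulty of computing it, gives a tractable upper bound for ergodic instances. These works do not determine the complexity of the thresholds. The first row of our table is a short consequence of the parametric method of Smallwood (1966) and Hordijk et al. (1985), and we include it as a baseline. Our NP membership arguments resemble those of Junges et al. (2021) for parametric MDPs.

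Our reductions borrow three ideas. Encoding a discrete problem by contact with a parabola goes back to Pardalos and Vavasis (1991). For deterministic MDPs we adapt the halving argument of Gusfield (1980) and the recursive parametric shortest path constructions of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019). For robust MDPs we use iterated folding, familiar from the study of neural networks (Telgarsky, 2016).

## 2 Preliminaries on MDPs

An MDP has $n$ states and finitely many actions in each state. The rewards $r_{sa}$ are integers with $|r_{sa}|\le W$, where $W\ge1$. The transition vectors $P_{sa}$ have entries in $\frac1m\mathbb Z$. Policies are stationary and deterministic. A policy $\pi$ has value function $v^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$ and average reward $g^\pi=\lim_{\gamma\to1}(1-\gamma)v^\pi_\gamma$. We refer to Puterman (2014) for standard facts.

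**Optimality criteria.** We write $\Pi^\star_\gamma$, $\Pi^\star_{\sf avg}$ and $\Pi^\star_{\sf bw}$ for the sets of $\gamma$-discounted optimal, average-optimal and Blackwell-optimal policies. The set $\Pi^\star_{\sf bw}(s)$ consists of the policies that maximize $v^\pi_{\gamma,s}$ for all $\gamma$ close to $1$.

**Definition 2.1.** The *threshold* of a set of policies $\mathcal C\supseteq\Pi^\star_{\sf bw}$ is
$$\sup\{\gamma\in(0,1):\Pi^\star_\gamma\not\subseteq\mathcal C\},\qquad \text{with }\sup\emptyset=0.$$
The thresholds of $\Pi^\star_{\sf bw}$, $\Pi^\star_{\sf avg}$ and $\Pi^\star_{\sf bw}(s)$ are denoted by $\gamma_{\sf bw}$, $\gamma_{\sf avg}$ and $\gamma_{\sf bw}(s)$.

All Blackwell-optimal policies have the same value function, so this agrees with the original definition of $\gamma_{\sf bw}$. We have $\gamma_{\sf avg}\le\gamma_{\sf bw}=\max_s\gamma_{\sf bw}(s)<1$. By continuity, the supremum is attained whenever it is positive.

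**Gaps.** The *gap* of a pair $(s,a)$ with respect to $\pi$ is the rational function
$$G^\pi_{sa}(\gamma)=v^\pi_{\gamma,s}-r_{sa}-\gamma P_{sa}^\top v^\pi_\gamma .$$
The policy $\pi$ is $\gamma$-discounted optimal if and only if all its gaps are nonnegative at $\gamma$. In that case, $\Pi^\star_\gamma$ consists of the policies that use only actions with zero gap. For any two policies,
$$v^\pi_\gamma-v^\sigma_\gamma=(I-\gamma P_\sigma)^{-1}\big(G^\pi_{s\sigma(s)}(\gamma)\big)_s. \tag{2}$$
For $\gamma\in(0,1)$, entry $(s,s')$ of this inverse is positive if $\sigma$ can reach $s'$ from $s$, and it is zero otherwise.

Value functions and gaps are computable as rational functions in polynomial time. Given univariate integer polynomials, one can also isolate and order their real roots, and find all signs at and between these roots, in polynomial time (Basu et al., 2006, Chapter 10).

## 3 Computing the Blackwell discount factor

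We first locate the zeros of the gaps. Part 1 of the next lemma is a simple version of a bound of Allamigeon et al. (2026). Part 2 is the source of the square root.

**Lemma 3.1.** *A gap that is not identically zero has*

1. *no zero in $[1-1/H,1)$, and*
2. *at most one zero, counted with multiplicity, in $[1-1/\sqrt H,1)$.*

*Proof.* Put $x=m(1-\gamma)/\gamma$, $N=(m+x)I-mP_\pi$ and $b=(m+x)e_s-mP_{sa}$. Then $G^\pi_{sa}=b^\top N^{-1}r_\pi-r_{sa}$. Hence the zeros of the gap correspond, with multiplicity, to the positive roots of the integer polynomial
$$p(x)=\det\begin{pmatrix}N&r_\pi\\ b^\top&r_{sa}\end{pmatrix}=-G^\pi_{sa}\det N.$$
For complex $x$ with $|x|=1$, the vector $b$ and the rows of $N$ have $\ell_1$-norm at most $2m+1$. Expanding along the last column gives $|p(x)|\le\Lambda:=(n+1)W(2m+1)^n$.

The lowest nonzero coefficient of $p$ has modulus at least $1$. By Jensen's formula, the moduli of any collection of nonzero roots in the unit disc therefore have product at least $1/\Lambda$. If $k\in\{1,2\}$ and $\gamma\ge1-H^{-1/k}$, then $\gamma\ge1/2$ and $x\le2mH^{-1/k}<\Lambda^{-1/k}$. This range cannot contain $k$ zeros. ∎

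In particular, linear programming at $\gamma=1-1/H$ returns a Blackwell-optimal policy $\pi^\star$ in polynomial time. We write $G^\star_{sa}$ for its gaps.

**Proposition 3.2.** *The number $\gamma_{\sf bw}$ is the largest zero in $(0,1)$ of the gaps $G^\star_{sa}\not\equiv0$, or $0$ if there is none. It is computable exactly in polynomial time.*

*Proof.* Above this zero, every gap $G^\star_{sa}\not\equiv0$ is positive, so $\Pi^\star_\gamma=\Pi^\star_{\sf bw}$. At this zero, $\pi^\star$ is still optimal by continuity, and an additional action is optimal. ∎

This argument does not apply to the other two thresholds. As $\gamma$ decreases from $1$, the optimal policy may change many times before it leaves $\Pi^\star_{\sf avg}$ or $\Pi^\star_{\sf bw}(s)$. We can, however, test one discount factor at a time.

**Lemma 3.3.** *Let $\mathcal C$ be $\Pi^\star_{\sf avg}$ or $\Pi^\star_{\sf bw}(s)$. Given the $\gamma$-discounted optimal actions, one can decide in polynomial time whether $\Pi^\star_\gamma\subseteq\mathcal C$. Moreover, $\mathrm{Threshold}(0)$ is in NP for $\mathcal C$.*

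*Proof.* Restrict the MDP to the optimal actions. For $\Pi^\star_{\sf avg}$, minimize the average reward in the restricted MDP by linear programming, and compare it with $g^{\pi^\star}$. For $\Pi^\star_{\sf bw}(s)$, equation (2) shows that the inclusion fails exactly when the restricted MDP has a pair $(s',a)$ reachable from $s$ with $G^\star_{s'a}\not\equiv0$.

For membership in NP, guess a policy. Compare its value function with that of $\pi^\star$ to check that it is outside $\mathcal C$. Then check that all its gaps are nonnegative at some point of $[q,1)$. ∎

## 4 The square-root transition

### 4.1 Monotonicity beyond $\sqrt H$

**Theorem 4.1.** *Let $1-1/\sqrt H\le\gamma<\gamma'<1$, $\pi\in\Pi^\star_\gamma$ and $\pi'\in\Pi^\star_{\gamma'}$. For each state $s$, the function $t\mapsto v^{\pi'}_{t,s}-v^\pi_{t,s}$ is either identically zero or positive on $(\gamma',1)$. In particular, $g^{\pi'}\ge g^\pi$.*

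*Proof.* Choose $\gamma=t_0<\dots<t_J=\gamma'$ and policies $\pi_1,\dots,\pi_J$ such that $\pi_i$ is optimal throughout $[t_{i-1},t_i]$. Let $\pi_0=\pi$.

Each gap $G^{\pi_i}_{s\pi_{i-1}(s)}$ vanishes at $t_{i-1}$ and is nonnegative on $[t_{i-1},t_i]$. By Lemma 3.1, it is identically zero or positive on $(t_{i-1},1)$. By (2), the same holds for each coordinate of $v^{\pi_i}-v^{\pi_{i-1}}$.

Each gap $G^{\pi_J}_{s\pi'(s)}$ vanishes at $\gamma'$ and is nonnegative just before $\gamma'$. Unless the gap is identically zero, this zero is simple and is its last one, so the gap is negative on $(\gamma',1)$. By (2), each coordinate of $v^{\pi'}-v^{\pi_J}$ is identically zero or positive on $(\gamma',1)$. Adding the $J+1$ differences proves the theorem. ∎

Suppose that $\pi$ is also optimal at some $\gamma''>\gamma'$. Then all the differences in Theorem 4.1 are identically zero, so $\pi$ is optimal at $\gamma'$. Beyond horizon $\sqrt H$, each policy is thus optimal on at most one interval.

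**Corollary 4.2.** *For $\gamma_{\sf avg}$ and $\gamma_{\sf bw}(s)$, $\mathrm{Threshold}(1/2)$ is in P.*

*Proof.* Let $\mathcal C$ be the relevant set of policies. By Theorem 4.1, if $\Pi^\star_q\subseteq\mathcal C$, then $\Pi^\star_{\gamma'}\subseteq\mathcal C$ for all $\gamma'>q$. The threshold is therefore at least $q$ exactly when $\Pi^\star_q\not\subseteq\mathcal C$. Solve the $q$-discounted MDP and apply Lemma 3.3. ∎

This range does contain thresholds. Let one action pay $1$ and stop. Let another enter a chain of $L$ states, continuing with probability $1/m$ at each, that ends in an absorbing state with reward $1$. Then $n=L+3$ and $\gamma_{\sf avg}\ge1-m^{-L}$.

The next example shows that the exponent $1/2$ in Theorem 4.1 cannot be lowered.

**Example 4.3.** Two deterministic cycles of length three share one state. The first has zero rewards. The rewards on the second are the coefficients of $-(K(1-\gamma)-1)(K(1-\gamma)-2)$ as a polynomial in $\gamma$, for an integer $K\ge3$. The second cycle has average reward $-2/3$, and it is optimal exactly for horizons in $[K/2,K]$. Here $H=O(K^2)$.

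### 4.2 Hardness before $\sqrt H$

Our main theorem shows that tractability ends at the same exponent as monotonicity.

**Theorem 4.4.** *Fix $c<1/2$. For $\gamma_{\sf avg}$ and $\gamma_{\sf bw}(s_0)$, $\mathrm{Threshold}(c)$ is NP-complete. Moreover, it is NP-hard to distinguish*
$$\gamma_{\sf avg}=\gamma_{\sf bw}(s_0)=0\qquad\text{from}\qquad\gamma_{\sf avg}=\gamma_{\sf bw}(s_0)\ge1-H^{-c}. \tag{3}$$
*This holds with rewards in $\{0,1\}$, at most three actions per state, a denominator $m$ depending only on $c$, and every action returning to $s_0$ with probability at least $1/2$.*

For deterministic MDPs, the lower bound uses the Exponential Time Hypothesis (ETH). It implies that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$ (Impagliazzo et al., 2001).

**Theorem 4.5.** *For deterministic MDPs, $\gamma_{\sf avg}$ and $\gamma_{\sf bw}(s_0)$ are computable exactly in time $n^{O(\log n)}$. Under ETH, for every fixed $c<1/2$, neither $\mathrm{Threshold}(c)$ nor problem (3) can be solved in time $n^{o(\log n)}$. Both running times are up to a polynomial factor in the input length.*

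We outline the two reductions here and give the full proofs in Appendix A.

In the first step, we encode a formula by an acyclic MDP whose losses depend on a real parameter $\lambda$. Each policy has total loss $(\lambda-\mu)^2+\Delta$. The digits of $\mu$ describe an assignment, and $\Delta$ vanishes only if the policy follows one satisfying assignment consistently.

In the second step, we let the discount factor supply the parameter, through $\lambda=(1-\gamma)/u-1$ for a very small $u$. We add an average-optimal *safe* action, which is beaten only when the loss is nearly zero.

In the third step, we count the resources. The safe action can be beaten only at horizons of order $1/u$, and forming $\lambda^2$ requires precision $u^2$. We obtain this precision with $H$ close to $u^{-2}$, which gives the exponent $1/2$.

### 4.3 Discussion

Theorem 4.4 limits all **instance-dependent bounds**. Consider a polynomial-time algorithm that returns a valid upper bound on $\gamma_{\sf avg}$. Unless P = NP, there are instances where every discount factor works, but where the algorithm asks for a horizon of at least $H^c$. Unichain or mixing assumptions do not help, because our instances restart with probability at least $1/2$ at each step. Average-optimal policies themselves remain easy to compute.

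The **initial state** also matters. Each number $\gamma_{\sf bw}(s)$ is NP-hard to approximate, while their maximum is computable in polynomial time. Under ETH, the deterministic versions of the decision problems are neither in P nor NP-hard.

## 5 The case of robust MDPs

We consider the sa-rectangular uncertainty sets
$$\mathcal U_{sa}=\{p\in\Delta(\mathcal S):\|p-P^0_{sa}\|_1\le\alpha\},$$
where $\Delta(\mathcal S)$ is the simplex over the states. The robust value of a policy is its worst-case value over these sets. The robust Blackwell discount factor $\gamma_{\sf bw,r}$ is the supremum of the $\gamma\in(0,1)$ at which the set of robust discounted optimal policies differs from the set of robust Blackwell-optimal policies. We define $H$ by (1), with $m$ a common denominator of $P^0$ and $\alpha/2$.

**Theorem 5.1.** *We always have $\gamma_{\sf bw,r}<1-1/H$. For every fixed $c<1$ and every fixed rational $\alpha\in(0,1)$, $\mathrm{Threshold}(c)$ is NP-complete for $\gamma_{\sf bw,r}$. It is NP-hard to distinguish $\gamma_{\sf bw,r}=0$ from $\gamma_{\sf bw,r}\ge1-H^{-c}$, even with rewards in $\{0,1\}$ and only two policies.*

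The proof is in Appendix B. It shows that the difference of two robust values can evaluate any circuit of additions, negations and positive parts. Such a circuit can read the digits of $(1-\gamma)/u$ without forming a square, so precision $u$ is enough. By Proposition 3.2, the problem is easy at $\alpha=0$.

## 6 Conclusion

The worst-case horizon $H$ controls the zero of a gap that is closest to $1$, and $\sqrt H$ controls the next one. The second scale separates the tractable and the NP-complete regimes for the average optimality threshold. For robust MDPs, hardness persists for every exponent below $1$. The exponents are sharp when $m$ or $W$ may be large. Locating the transition for a fixed small denominator and bounded rewards remains open.

## Appendix A. Proofs for Section 4.2

Both reductions use the following object.

**Definition A.1.** An *encoding* of a 3-CNF formula $\varphi$ with margin $\theta\in(0,1]$ is a layered acyclic MDP with a root, whose actions carry losses that are polynomials of degree at most two in $\lambda$, such that:

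- the expected total loss of each policy from the root is $\ell_\pi(\lambda)=(\lambda-\mu_\pi)^2+\Delta_\pi$, with $|\mu_\pi|\le1/4$ and $\Delta_\pi\ge0$;
- if $\varphi$ is satisfiable, then $\Delta_\pi=0$ for some $\pi$;
- otherwise, $\Delta_\pi\ge\theta$ for every $\pi$.

In both cases, $\ell_\pi(-1)\ge9/16>\theta/2$. We will repeatedly use the identity, valid for any random pair $(\mu,\Delta)$,
$$\mathbb E[(\lambda-\mu)^2+\Delta]=(\lambda-\mathbb E\mu)^2+\mathbb E\Delta+\operatorname{Var}\mu. \tag{4}$$

### A.1 Proof of Theorem 4.4

Membership in NP is in Lemma 3.3. Let $\varphi$ have $k$ variables and $M$ clauses. By repeating clauses, we may assume that $M\ge2$ is a power of two.

**Step 1.** We build an encoding. Let $\tau_a=8^{-a}$. A *ladder* has states $(a,i)$ for $0\le a\le k$ and $i\in\{0,1\}$. State $(0,i)$ has loss $(\lambda-i/4)^2$ and ends the process. For $a\ge1$, state $(a,i)$ has actions $j\in\{0,1\}$. With $p=j/2+i/8$, action $j$ has loss $-p(1-p)\tau_{a-1}^2/16$. It leads to $(a-1,1)$ with probability $p$, and to $(a-1,0)$ otherwise.

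Fix a policy. By (4), the total loss from $(a,i)$ has the form $(\lambda-\mu)^2+\Delta$. Call the state *exact* with digits $j_1,\dots,j_a$ if
$$\Delta=0,\qquad \mu=\sum_{b\le a}j_b\tau_b+i\tau_a/4,$$
and each $j_b$ is an action that the policy takes at level $b$.

**Lemma A.2.** *Each state $(a,i)$ is exact or has $\Delta\ge\tau_a^2/2$. If the policy plays the same action $j_b$ at both states of each level $b$, then all states are exact with these digits.*

*Proof.* We use induction on $a$. Level $0$ is exact. If $p=0$, then $i=j=0$ and the claims are inherited from $(a-1,0)$. Otherwise, $p(1-p)\ge7/64$. Index the two successors by $0$ and $1$. By (4),
$$\Delta=p\Delta_1+(1-p)\Delta_0+p(1-p)\big[(\mu_1-\mu_0)^2-\tau_{a-1}^2/16\big].$$
If both successors are exact with the same digits, then $\mu_1-\mu_0=\tau_{a-1}/4$. This gives $\Delta=0$ and $\mu=\mu_0+j\tau_a+i\tau_a/4$.

If not, then either $\Delta_0+\Delta_1\ge\tau_{a-1}^2/2$ or $|\mu_1-\mu_0|\ge3\tau_{a-1}/4$. In both cases,
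$$\Delta\ge\tfrac7{64}\big(\tfrac12-\tfrac1{16}\big)\tau_{a-1}^2\ge\tau_a^2/2. \qquad ∎$$

Make one ladder for each literal. At the level of its variable, keep only the action that makes the literal true. From the root, a binary tree of fair coins selects a uniform clause. The decision maker then picks a literal of this clause and enters its ladder at $(k,0)$. These moves have zero loss.

Every $\mu_\pi$ is an average of $0$ and $1/4$. A satisfying assignment gives a policy with $\Delta_\pi=0$. If $\varphi$ is unsatisfiable, the $M$ chosen entry states cannot all be exact with the same digits. So one of them has $\Delta\ge\tau_k^2/2$, or two of them have values of $\mu$ at least $\tau_k$ apart. By (4), $\Delta_\pi\ge\theta:=\tau_k^2/(2M)$. This is an encoding of polynomial size, with probabilities in $\frac18\mathbb Z$. Number its layers $0,\dots,D-1$.

**Step 2.** We turn the encoding into an MDP. Fix a multiple $m$ of $32$ with $(2m+1)^{2c}<m$, and an integer $L\ge1$. Set
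$$\beta=\gamma/2,\qquad u=(\gamma/m)^L,\qquad\lambda=(1-\gamma)/u-1.$$
Since $u\lambda=1-2\beta-u$, multiplying a quadratic in $\lambda$ by $u^2$ gives a combination of the six monomials $1,\beta,\beta^2,u,\beta u,u^2$. Let $\Sigma$ be their sum, and let $\ell_{sa}$ be the loss of a pair $(s,a)$. Choose positive integers $C,K$ such that
$$f_{sa}=C\Sigma-Ku^2\ell_{sa}(\lambda),\qquad f_0=DC\Sigma-Ku^2\theta/2$$
have nonnegative integer coefficients. We can take these coefficients to have $b=\mathrm{poly}(|\varphi|)$ bits, independently of $L$.

We first build an auxiliary MDP with discount factor $\beta$. It has an absorbing state $z$, and a state $y_0$ that pays $1$ and moves to $z$. All other rewards are zero. For $1\le j\le2L$, state $y_j$ moves to $y_{j-1}$ with probability $2/m$, and to $z$ otherwise. The values of $y_0,y_L,y_{2L}$ are $1,u,u^2$. Three delay states provide $\beta,\beta^2,\beta u$.

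A fair coin between states of values $(\beta/2)^ef$ and $(\beta/2)^ef'$ has value $(\beta/2)^{e+1}(f+f')$. The two states may coincide or equal $z$. By repeated doubling and addition, we can therefore realize $(\beta/2)^ef$ with $O(e)$ new states, for any $f\in\{f_{sa},f_0\}$ and any $e\ge7b$.

Let $E=7b+D$. An action $(s,a)$ in layer $t$ of the encoding now moves with probability $1/2$ to a state of value $(\beta/2)^{E-t}f_{sa}$. Otherwise it follows its original transition, or moves to $z$ if $t=D-1$. At the root $s_0$, add a safe action, which tosses a fair coin between $z$ and a state of value $(\beta/2)^Ef_0$. Summing over the layers, the auxiliary values at $s_0$ satisfy
$$\tilde v^{\,\rm safe}-\tilde v^{\,\pi}=(\beta/2)^{E+1}Ku^2\big(\ell_\pi(\lambda)-\theta/2\big) \tag{5}$$
for every unsafe policy $\pi$.

In the final MDP, each action returns to $s_0$ with probability $1/2$, and otherwise follows the auxiliary kernel $\tilde P$. All probabilities are in $\frac1m\mathbb Z$. The Bellman equation $v=r+\beta\tilde Pv+\beta v_{s_0}\mathbf 1$ gives
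$$v^\pi_{\gamma,s_0}=\frac{1-\beta}{1-\gamma}\,\tilde v^{\,\pi}.$$
The average reward is the same in all states, and equals $\tilde v^{\,\pi}/2$ evaluated at $\gamma=1$. At that point $\lambda=-1$, so (5) is positive. Hence $\Pi^\star_{\sf avg}$ and $\Pi^\star_{\sf bw}(s_0)$ both equal the set of safe policies.

**Step 3.** If $\varphi$ is unsatisfiable, then (5) is positive for all $\gamma\in(0,1)$, and both thresholds are $0$.

If $\varphi$ is satisfiable, take $\pi$ with $\Delta_\pi=0$. As $\gamma$ ranges over $(0,1)$, $\lambda$ ranges over $(-1,\infty)$, so $\lambda=\mu_\pi$ for some $\gamma$. There (5) is negative, and $1-\gamma=(1+\mu_\pi)u\le2m^{-L}$. Both thresholds are then at least $q=1-2m^{-L}$.

Finally, $W=1$ and $n=2L+\mathrm{poly}(|\varphi|)$. Since $(2m+1)^{2c}<m$, a polynomially large $L$ ensures $H^c\le m^L/2=1/(1-q)$. ∎

### A.2 Proof of Theorem 4.5

**The algorithm.** Between any two states, keep only one action of largest reward. Let $F_j(s,t)$ be the largest discounted reward of a walk of length $j\le n$ from $s$ to $t$, or $-\infty$ if there is no such walk. Then
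$$F_j(s,t)=\max_{s'}\big[F_{\lfloor j/2\rfloor}(s,s')+\gamma^{\lfloor j/2\rfloor}F_{\lceil j/2\rceil}(s',t)\big].$$
We maintain a partition of $(0,1)$ into cells, which are points or open intervals. After round $i$, each finite $F_j(s,t)$ with $j\le2^i$ is a known polynomial on each cell. In the next round, we split each cell at the roots of the nonzero differences between candidates in the recursion. This multiplies the number of cells by $n^{O(1)}$, and $\lceil\log_2n\rceil$ rounds suffice.

An optimal policy follows a path and then a cycle, so the optimal value at $s$ is
$$\max_{t,\ 0\le j<n,\ 1\le j'\le n}\Big[F_j(s,t)+\frac{\gamma^jF_{j'}(t,t)}{1-\gamma^{j'}}\Big].$$
One more round identifies this rational function on each cell, and another makes the optimal actions constant on each cell. All the polynomials involved have degree $O(n)$ and polynomial bit length. Applying Lemma 3.3 to each of the $n^{O(\log n)}$ cells gives the thresholds.

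We now prove the lower bound.

**Step 1.** Split the $M$ clauses of $\varphi$ into $k=\lceil\sqrt M\rceil\ge2$ groups of $k$, repeating clauses if needed. Let $B=3^k$. A *digit* $j_a\in\{0,\dots,B-1\}$ selects one literal in each clause of group $a$. Digits of two groups *conflict* if the union of their literals contains a complementary pair. The formula is satisfiable exactly when some string $j_1,\dots,j_k$ has no conflict.

Let $R=kB$ and $\tau_a=(32R)^{-a}$. We define layered graphs $X_a(h)$ and $Y_a(h)$, for $|h|\le4\tau_{a+1}$, in which each layer is a copy of $\{0,\dots,R\}$.

- $X_0(h)$ has the edges $i\to i$, with loss $(\lambda-hi)^2$.
- For $a\ge1$, put $h'=2(h-\tau_a)$ and $h''=2\tau_a$, so that $|h'|,|h''|\le4\tau_a$. The graph $Y_a(h)$ is the concatenation of $X_{a-1}(h')$ with its losses halved, a layer of *level-$a$ edges*, and $X_{a-1}(h'')$ with its losses halved. The level-$a$ edges are $i\to i+j$ for $0\le j<B$ and $i+j\le R$. Such an edge has *jump* $j$ and loss $-(h'i-h''(i+j))^2/4$.
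- $X_a(h)$ is $Y_a(h)$ followed by its reversal, with all losses halved.

Every vertex outside the last layer has an outgoing edge. By (4), each path through one of these graphs has loss $(\lambda-\mu)^2+\Delta$, with $|\mu|\le4\tau_1R=1/8$. A path is *consistent* if, for each $b$, all its level-$b$ edges have the same jump $j_b$.

**Lemma A.3.** *A consistent path from $i$ through $X_a(h)$ ends at $i$, and has $\Delta=0$ and $\mu=\sum_{b\le a}j_b\tau_b+hi$. An inconsistent path has $\Delta\ge\tau_a^2/16$.*

*Proof.* The case $a=0$ is clear. Let $a\ge1$, and first consider a path through $Y_a(h)$ with middle edge $i\to i+j$. Let $(\mu',\Delta')$ and $(\mu'',\Delta'')$ be the parameters of its two subpaths. By (4),
$$\mu=\frac{\mu'+\mu''}2,\qquad\Delta=\frac{\Delta'+\Delta''}2+\frac{(\mu'-\mu'')^2-(h'i-h''(i+j))^2}4.$$
Note that $|h'i-h''(i+j)|\le6R\tau_a$. There are three cases.

- If both subpaths are consistent with the same digits, then $\Delta=0$ and $\mu=\sum_{b<a}j_b\tau_b+j\tau_a+hi$.
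- If they are consistent with different digits, then $|\mu'-\mu''|\ge\tau_{a-1}-6R\tau_a=26R\tau_a$, so $\Delta\ge\tau_a^2$.
- If one is inconsistent, then $\Delta\ge\tau_{a-1}^2/32-9R^2\tau_a^2\ge\tau_a^2$.

Now consider a path through $X_a(h)$, and read its second half backwards. If one half is inconsistent, then $\Delta\ge\tau_a^2/2$. If both halves are consistent with the same digits, then they start at the same index and have the same $\mu$, which gives the first claim. If their digits differ, then their values of $\mu$ differ by at least $\tau_a-|h|R\ge7\tau_a/8$, and (4) gives $\Delta\ge\tau_a^2/16$. ∎

Take $X_k(0)$, rooted at index $0$. Since $R=kB$, each digit string has a consistent path from the root.

For each $a<b$, there is a fixed layer in which every such path uses the edge $j_b\to j_b+j_a$. To find it, descend through the recursion, always inside the forward copy of $Y$. Enter the second subgraph at level $b$, and the first subgraph at the other levels above $a$. Then take the level-$a$ layer. In these layers, add $1$ to the loss of every edge that represents a conflict.

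By Lemma A.3, the result is a deterministic encoding with margin $\theta=\tau_k^2/16$. It has size $2^{O(k)}$ and $D\ge4^k$ layers of edges. Its data have a common denominator $2^{O(k^2)}$. The affine part $a_e+b_e\lambda$ of the loss of each edge satisfies $|a_e|,|b_e|\le2$.

**Step 2.** Let $\delta<\theta/(24D^2)$ be the inverse of an integer, and put $\lambda=(1-\gamma)/\delta-1$. Replace each edge by two steps, whose rewards are the coefficients of $-(a_e+b_e\lambda)$ as a polynomial in $\gamma$. Merge the last layer with the root $s_0$. Add a safe cycle of length $2D$ through $s_0$, whose rewards are the coefficients of $\lambda^2-\theta/2$, followed by zeros.

Every policy repeats a cycle of length $2D$ through $s_0$. Over one turn, the discounted reward of the safe cycle exceeds that of an unsafe policy $\pi$ by $\ell_\pi(\lambda)-\theta/2+\varepsilon$, where
$$|\varepsilon|\le\sum_{t<D}(1-\gamma^{2t})\cdot2(1+|\lambda|)\le4D^2\delta(1+\lambda^2)<\frac\theta6(1+\lambda^2).$$
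At $\gamma=1$ we have $\varepsilon=0$ and $\lambda=-1$, so the excess is positive. As before, $\Pi^\star_{\sf avg}=\Pi^\star_{\sf bw}(s_0)$ is the set of safe policies.

If $\varphi$ is unsatisfiable, then
$$\ell_\pi(\lambda)-\theta/2\ge\theta/2+(\lambda-\mu_\pi)^2\ge\frac\theta6(1+\lambda^2).$$
The excess is always positive, and both thresholds are $0$. If $\varphi$ is satisfiable, take $\Delta_\pi=0$ and $\lambda=\mu_\pi$. The excess is at most $-\theta/2+\theta/3<0$, so both thresholds are at least $q=1-2\delta$.

**Step 3.** We have $n=2^{\Theta(k)}$, independently of $\delta$. After clearing denominators, $W\le2^{O(k^2)}\delta^{-2}$, so $H\le2^{O(n)}\delta^{-2}$. Take $\delta=2^{-Cn}$ for a large integer constant $C$. Since $c<1/2$, this gives $H^c\le1/(1-q)$. The reduction takes time $2^{O(k)}$. An $n^{o(\log n)}$ algorithm would therefore decide $\varphi$ in time $2^{o(k^2)}=2^{o(M)}$, contradicting ETH. ∎

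## Appendix B. Proof for Section 5

The robust optimal value is the unique solution of
$$v_s=\max_a\min_{p\in\mathcal U_{sa}}(r_{sa}+\gamma p^\top v),$$
and the robust optimal policies are those attaining the maxima (Iyengar, 2005). A minimizing $p$ moves mass $\alpha/2$, or as much as is available, from the highest-valued states to a lowest-valued state. It depends only on the ordering of $v$, and its entries are in $\frac1m\mathbb Z$.

**Step 1.** We prove membership in NP and the upper bound. A *certificate* is a policy together with an ordering of the states. The ordering determines a kernel, and hence a value function and gaps. The certificate is *valid* at $\gamma$ if this value function respects the ordering and all gaps are nonnegative. It then gives the robust optimal value, and the optimal actions are those with zero gap.

At each $\gamma$ some certificate is valid, and validity is a system of univariate polynomial inequalities. Hence one certificate is valid for all $\gamma$ near $1$. To verify $\gamma_{\sf bw,r}\ge q$, guess this certificate and a second one. Compute the set of $\gamma$ at which the second is valid and has optimal actions different from those near $1$. Check that the supremum of this set is at least $q$.

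For the upper bound, consider the MDP whose actions are the pairs $(a,p)$, with $p$ arising from some ordering. The first certificate defines a policy in this MDP. By Lemma 3.1, its gaps have constant signs on an open interval containing $[1-1/H,1)$. These signs determine whether the robust Bellman equation holds and which actions attain it. Thus $\gamma_{\sf bw,r}<1-1/H$.

**Step 2.** We simulate circuits. All rewards will be in $\{0,1\}$, and $z$ will be a nominally absorbing state with reward $0$. Its robust value is $0$, which is the lowest value. Put
$$\beta=(1-\alpha/2)\gamma,\qquad\omega=\frac{1-\alpha}{2-\alpha}\in(0,1/2).$$
A zero-reward state that nominally moves to $x$ has robust value $\beta v_x$. Let $\mathrm{Mix}(x,y)$ be a zero-reward state that nominally tosses a fair coin between $x$ and $y$. Its robust value, also when $x=y$, is
$$\beta\big(\omega\max(v_x,v_y)+(1-\omega)\min(v_x,v_y)\big).$$

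A *stage* is a set of states whose values differ by at most $1$, for every $\gamma$. For $x,y$ in a stage, let $\mathrm{Lin}(x,y)=\mathrm{Mix}(x',y')$, where $x'$ pays $1$ and moves to $x$, and $y'$ pays $0$ and moves to $y$. Since $v_{x'}\ge v_{y'}$, the value of $\mathrm{Lin}(x,y)$ is
$$\beta\omega+\beta^2\big(\omega v_x+(1-\omega)v_y\big).$$
Any family of Mix states over a stage is again a stage, and so is any family of Lin states.

A stage *represents* a list of functions of $\gamma$ if there is a common factor $\kappa(\gamma)>0$ such that each function $f$ in the list equals $(v_x-v_y)/\kappa$ for some pair $(x,y)$ in the stage.

**Lemma B.1.** *Suppose that a stage represents $J$ functions, including $f$ and $g$. With $O(J)$ new single-action states, we can build a stage that represents the same list together with any one of $-f$, $f+g$ and $f^+=\max(f,0)$.*

*Proof.* Swapping a pair gives $-f$, and a pair $(x,x)$ gives $0$.

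If $(x,y)$ and $(\bar x,\bar y)$ represent $f$ and $g$, then $(\mathrm{Lin}(x,\bar x),\mathrm{Lin}(y,\bar y))$ represents $\omega f+(1-\omega)g$ with factor $\beta^2\kappa$. Use this once to form $(1-\omega)f$ and $\omega g$, and once more to form $\omega(1-\omega)(f+g)$. Taking $g=0$ carries each function of the list along with the same factor.

For the positive part, the pair $(\mathrm{Lin}(y,x),\mathrm{Lin}(x,y))$ has difference $\beta^2(1-2\omega)(v_x-v_y)$. Applying $s\mapsto\mathrm{Mix}(s,s)$ to both states carries each function along with factor $\beta^3(1-2\omega)\kappa$. In the same stage, the pair
$$\big(\mathrm{Mix}(\mathrm{Lin}(y,x),\mathrm{Lin}(y,x)),\ \mathrm{Mix}(\mathrm{Lin}(x,x),\mathrm{Lin}(y,y))\big)$$
has difference $\beta^3(1-2\omega)(v_x-v_y)^+$. ∎

**Step 3.** We reduce from 3-SAT. Fix a multiple $m$ of the denominator of $\alpha/2$ with $(2m+1)^c<m$. State $y_0$ pays $1$ and moves to $z$. For $1\le j\le L$, state $y_j$ nominally moves to $y_{j-1}$ with probability $\alpha/2+1/m$, and to $z$ otherwise. The robust value of $y_L$ is $u=(\gamma/m)^L$.

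The states $z,y_0,y_L$ and $\mathrm{Mix}(y_0,y_0)$ form a stage that represents $1$, $u$ and $\beta$. Write $1-\alpha/2=A/A'$ with positive integers $A,A'$, and let $w=A-A'\beta=A(1-\gamma)$. For a formula $\varphi$ with $k$ variables, define
$$\xi_1=w-2u,\qquad\xi_{i+1}=2|\xi_i|-u,$$
$$F=2^{k+1}\min\Big(w,\ \min_{\text{clauses}}\ \max_{\text{literals}}\pm\xi_i\Big)-u.$$
Here a literal of variable $i$ contributes $\xi_i$ if it is positive, and $-\xi_i$ if it is negated.

The function $F$ is computed from $1,u,\beta$ by $O(|\varphi|)$ additions, negations and positive parts. By Lemma B.1, polynomially many states suffice to build a pair $(x,y)$ such that $v_x-v_y$ has the sign of $F$. Add a state $s_0$ with two zero-reward actions: a safe action leading to $y$, and another leading to $x$. This does not change the other values, and the instance has exactly two policies. Near $\gamma=1$, we have $w\to0$ and so $F<0$. The safe policy is thus the only robust Blackwell-optimal policy.

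Suppose that $\varphi$ is unsatisfiable. For any $\gamma$, set variable $i$ to true exactly when $\xi_i>0$. Some clause is false, so $F\le-u<0$. Hence $\gamma_{\sf bw,r}=0$.

Suppose that $\varphi$ has a satisfying assignment, with signs $\sigma_i\in\{\pm1\}$. Put $t_{k+1}=0$ and $t_i=\sigma_i(1+t_{i+1})/2$. By backward induction, $t_i$ has sign $\sigma_i$ and
$$2^{i-k-1}\le|t_i|\le1-2^{i-k-1}.$$
The ratio $w/u$ takes every positive value on $(0,1)$, so $w/u=2+t_1$ for some $\gamma$. There $\xi_i=t_iu$ for every $i$, and so $F\ge u>0$. Also $1-\gamma\le w\le3m^{-L}$. Hence $\gamma_{\sf bw,r}\ge q=1-3m^{-L}$.

Finally, $W=1$ and $n=L+\mathrm{poly}(|\varphi|)$. Since $(2m+1)^c<m$, a polynomially large $L$ ensures $H^c\le1/(1-q)$. This completes the proof of Theorem 5.1. ∎
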